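# Playing the Inverse Kinematics Model: Sharp Coverage Guarantees and the Role of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-step inverse kinematics model predicts an agent's own actions from a later observation. The MusIK algorithm of Mhammedi, Foster, and Rakhlin turns such models into a policy cover by greedy action selection and dynamic programming. We ask what coverage the agent gets if it simply samples its actions from the model, refits, and repeats. This is a form of goal-conditioned supervised learning, which is known to be suboptimal under stochastic dynamics. We show that its worst-case coverage is governed by memory.

Suppose there are $S$ latent outcomes, $A$ actions, and $H$ steps. If the model sees the whole episode, then $H\log_2A$ exact fits produce policies that reach every outcome with at least $1/(2S)$ times the optimal probability, under arbitrary dynamics. The same holds relative to any policy class closed under mixtures, and our bound is tight within a factor $5/2$ for every number of rounds. If the model sees only the last $m$ steps, it can lose a factor exponential in $H-m$ in every round, in an MDP with four states per layer. If it sees $B$ episodes, the loss falls to $S^{1/B}$. We also treat raw observations as goals, and give a finite-sample bound relative to a base policy.

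## 1 Introduction

An agent that can tell which of its actions led to an outcome seems to have a recipe for producing that outcome again: ask the predictor and do what it says. The recipe needs no rewards, value functions, or planning, and the agent generates its own labels.

Provable algorithms use such predictors far more carefully. In the Block MDP model (Du et al., 2019; Misra et al., 2020), the MusIK algorithm (Mhammedi et al., 2023) learns a *policy cover*, a set of policies that reaches each latent state with at least a fraction $\alpha$ of the best possible probability. It adds three ingredients to multi-step inverse kinematics (Lamb et al., 2022):

1. It takes the most likely action under the model instead of sampling one.
2. It fits one layer at a time, backwards.
3. It also predicts the index of a roll-out policy, which makes its policies non-Markovian.

Without these, one is left with a loop that fits the model, samples from it toward a random goal, and refits. This loop is familiar as goal-conditioned supervised learning (GCSL; Ghosh et al., 2021) and upside-down reinforcement learning (Schmidhuber, 2019). It need not find optimal policies in stochastic environments. A policy cover, however, does not require optimality. This suggests a question that, to our knowledge, has not been studied:

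> *Does playing the inverse kinematics model produce a policy cover, and with what factor $\alpha$?*

**Our contributions.** We answer this question in terms of what the model remembers (Table 1). With the whole episode in view, the factor is of order $1/S$, whatever the horizon and the amount of noise. With a window that omits part of the episode, it can be exponentially small, even though the environment is Markovian and the model class contains an optimal policy. The positive result uses only one property of the class: closure under mixtures.

**Table 1.** Guarantees for the fit-and-sample loop with exact fits.

| | Model sees | Dynamics | Result |
|---|---|---|---|
| Ghosh et al. (2021) | current state | deterministic | optimal |
| Štrupl et al. (2025) | current state | near-deterministic | near-optimal |
| Theorem 3.3 | last $m$ steps | worst-case MDP | $\alpha\le 60A^{-(H-m)/4}$ |
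| Theorems 3.1, 3.2 | whole episode | arbitrary | $\alpha=\Theta(1/S)$ |
| Theorem 3.4 | $B$ episodes | arbitrary | $\alpha=\Theta(S)^{-1/B}$ |

We also allow the goals to be raw observations, with no dependence on their number (Theorem 3.5). Finally, we give a finite-sample guarantee with an unknown decoder (Theorem 3.6). Its sample size scales with a trajectory density ratio relative to a base policy. This ratio can be $A^H$ for the uniform policy, so the result does not replace the polynomial sample complexity of MusIK.

**Organization.** Section 2 gives the setting, and Section 3 the algorithm and results. Section 4 develops the analysis and proves the main upper bound. Section 5 lists open problems. The remaining proofs are in the appendix.

## 2 Problem Setting

An episode is a trajectory $\tau=(x_1,a_1,\dots,x_H,a_H,x_{H+1})$. There are $A\ge2$ actions. Observations lie in a finite set $\mathcal X$, whose size enters none of our bounds. The law of each observation may depend on the entire past. We call $x_{H+1}$ the *outcome* and write $\tau=(\sigma,x_{H+1})$.

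We impose block structure on the outcome only. There are a decoder $\phi_\star:\mathcal X\to[S]$ and emission distributions $q(\cdot\mid s)$, supported on $\phi_\star^{-1}(s)$, such that
$$\mathbb P[x_{H+1}=x\mid\sigma]=T(\phi_\star(x)\mid\sigma)\,q(x\mid\phi_\star(x))$$
for some kernel $T$. A Block MDP stopped at a layer with $S$ latent states has this form. We write $d^\pi(s)=\mathbb P^\pi[\phi_\star(x_{H+1})=s]$.

**Definition 2.1** (Policy cover; Mhammedi et al., 2023). A set of policies $\Psi$ is an *$(\alpha,\varepsilon)$-policy cover relative to $\Pi$* if $\max_{\pi'\in\Psi}d^{\pi'}(s)\ge\alpha\,d^\pi(s)$ for all $s\in[S]$ and $\pi\in\Pi$ with $d^\pi(s)\ge\varepsilon$.

**Function approximation.** The learner has a finite decoder class $\Phi\subseteq(\mathcal X\to[S])$, a policy class $\mathcal K$, and a base policy $\pi_0$. The following holds throughout.

**Assumption 2.1.** We have $\phi_\star\in\Phi$ and $\pi_0\in\mathcal K$, and $\pi_0$ always gives every action positive probability.

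Our lower bounds use *tabular* MDPs, in which states are observed and $\Phi=\{\phi_\star\}$.

### 2.1 Preliminaries

**Policy weights.** Policies may be randomized and history-dependent. We identify a policy with its *weight function*
$$\pi(\tau)=\prod_{t=1}^H\pi(a_t\mid x_{1:t},a_{1:t-1}),$$
which depends on $\tau$ only through $\sigma$. Then $\mathbb P^\pi[\tau]=e(\tau)\pi(\tau)$, where $e$ depends only on the environment. We set
$$C(\pi)=\max_\tau\pi(\tau)/\pi_0(\tau).$$
Always $C(\pi)\ge1$, and $C(\pi)\le A^H$ if $\pi_0$ is uniform.

**Convex classes.** Drawing an index $i\sim\lambda$ and following $\pi_i$ for the whole episode is equivalent to a history-dependent policy with weight $\sum_i\lambda_i\pi_i$ (Kuhn, 1953). We call $\mathcal K$ *convex* if its weight functions form a closed convex set. Two examples are:

- the class $\Pi_{\mathrm{NM}}$ of all history-dependent policies;
- the class $\mathrm{conv}(\Pi)$ of mixtures of a finite set $\Pi$. If $\Pi$ consists of Markovian policies, such a mixture can be executed by remembering one index.

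**Window classes.** The class $\Pi_m$ contains the policies whose action at step $t$ depends only on $t$, the last $m$ observations, and the actions between them. Thus $\Pi_1$ is the class of Markovian policies and $\Pi_H=\Pi_{\mathrm{NM}}$. For $m<H$, this class is not convex.

## 3 Playing the Model: Algorithm and Main Results

We first explain why existing analyses do not answer our question (Section 3.1). We then state the algorithm (Section 3.2), the main results (Section 3.3), and two extensions (Section 3.4).

### 3.1 Challenges and Related Work

Previous work falls into two groups, according to how many goals are pursued.

With a *single goal*, the loop imitates its own successes. This is reward-weighted regression, also called success conditioning. An exact step cannot lower the success probability (Eysenbach et al., 2022; Russo, 2026). The iterates converge to an optimal policy (Štrupl et al., 2022b), and Brun and Sun (2026) give convergence rates. These results require that successes can be recognized and that all data be collected for the one goal.

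With *many goals*, data collected for different goals are pooled before each fit. This is the case in GCSL, upside-down RL, and online decision transformers (Zheng et al., 2022). Pooling destroys monotonicity: performance can decline in every round (Eysenbach et al., 2022), and the iterates need not approach an optimal policy (Štrupl et al., 2022a; see also Paster et al., 2022). The known comparisons with the optimal policy assume deterministic or nearly deterministic dynamics (Ghosh et al., 2021; Brandfonbrener et al., 2022; Štrupl et al., 2025). The last of these is the closest work to ours. It studies the exact iteration with Markovian models and bounds its error near a deterministic kernel.

There are two obstacles to a general guarantee. First, each goal receives only a $1/S$ share of the data, and one might expect to pay for this dilution at every step of the episode. Second, a learned decoder can permute, merge, or split latent states, and can do so differently in each round. So there is no evident "policy for state $s$" whose progress one could follow. MusIK handles the first obstacle by maximizing and the second by predicting indices. We show that, for a convex class, dilution is paid for once and labels never need to be matched.

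### 3.2 The PlayIK Algorithm

Algorithm 1 is GCSL with final-outcome relabeling and a learned decoder. We name it only for ease of reference.

> **Algorithm 1** (PlayIK).
>
> Set $\beta_0=\pi_0$. For $k=0,\dots,K-1$:
>
> 1. *Fit.* Choose any
> $$(\hat\phi_k,\hat\pi_{k,1},\dots,\hat\pi_{k,S})\in\operatorname*{arg\,max}_{\phi\in\Phi,\ \pi_1,\dots,\pi_S\in\mathcal K}\ \mathbb E^{\beta_k}\big[\log\pi_{\phi(x_{H+1})}(\tau)\big].\tag{1}$$
> 2. *Play toward a random label.* Set $\gamma_{k+1}=\frac1S\sum_{i=1}^S\hat\pi_{k,i}$.
> 3. *Update the data distribution.* Set $\beta_{k+1}=\gamma_{k+1}$ (**on-policy** variant) or $\beta_{k+1}=\frac{\pi_0+\gamma_1+\dots+\gamma_{k+1}}{k+2}$ (**replay** variant).
>
> Return $\Psi=\{\hat\pi_{k,i}:k<K,\ i\in[S]\}$.

The objective (1) is the sum over $t$ of the log-likelihood of $a_t$ given the past and the decoded outcome. For $\mathcal K=\Pi_1$, it is the usual multi-step inverse kinematics objective, which predicts $a_t$ from $x_t$ and $x_{H+1}$.

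### 3.3 Main Results

**Theorem 3.1** (Main theorem for PlayIK). *Let $\mathcal K$ be convex. The following hold for all $s\in[S]$ and $\pi\in\mathcal K$.*

*(a) In the on-policy variant, for every $K\ge1$,*
$$\max_{\hat\pi\in\Psi}d^{\hat\pi}(s)\ \ge\ \big(S^{K-1}C(\pi)\big)^{-1/(K+1)}\,d^\pi(s).$$
*In particular, if $\pi_0$ is uniform and $K\ge H\log_2A$, then $\Psi$ is a $(\frac1{2S},0)$-policy cover relative to $\mathcal K$.*

*(b) In the replay variant, let $L_k=\log((k+1)C(\pi))$. In every round $k\ge\max\{1,L_k\}$,*
$$\max_{i\in[S]}d^{\hat\pi_{k,i}}(s)\ \ge\ \frac{d^\pi(s)}{4SL_k}.$$

The theorem does not assume reachability or Markovian dynamics. Nor does it assume that $\mathcal K$ contains the true inverse kinematics. Part (b) shows that, with replay, the $S$ policies of any sufficiently late round form a cover by themselves.

Part (a) gives the exact worst-case factor, up to a constant, for every number of rounds.

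**Theorem 3.2** (Tightness). *Let $S\ge3$, $A^H\ge S^2$, and $K\ge1$. There are a tabular MDP and a reachable outcome $s$ for which on-policy PlayIK, with $\mathcal K=\Pi_{\mathrm{NM}}$ and uniform $\pi_0$, satisfies*
$$\max_{\hat\pi\in\Psi}d^{\hat\pi}(s)\ \le\ \tfrac52\big(S^{K-1}A^H\big)^{-1/(K+1)}\max_\pi d^\pi(s).$$

**Short contexts.** In an MDP, every mixture of policies has the same occupancies as some Markovian policy. One might therefore expect a Markovian model to suffice. It does not.

**Theorem 3.3** (Windows lose exponentially). *Let $1\le m\le H$. There is a tabular MDP with $S=3$, at most four states per layer, and an outcome $s$ with $\max_\pi d^\pi(s)\ge1/400$, such that the following holds. For both variants of PlayIK with $\mathcal K=\Pi_m$ and uniform $\pi_0$, and for all $k$ and $i$,*
$$d^{\hat\pi_{k,i}}(s)\ \le\ 60\,A^{-(H-m)/4}\max_\pi d^\pi(s).$$

**Remark 3.1.** A loss of this exponential order can also be guaranteed with window $m$. Consider the policies that act uniformly for $H-m$ steps and then depend only on the history from $x_{H-m+1}$ onward. They form a convex subclass of $\Pi_m$. For each Markovian $\pi$, this subclass contains a policy of weight at least $A^{-(H-m)}\pi$. Running PlayIK on it therefore gives $\alpha=A^{-(H-m)}/(2S)$ in any Block MDP.

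**Long contexts.** More memory removes the factor $S$ as well. Suppose $\phi_\star$ is known, and group episodes into blocks of $B$, with latent outcomes $s^1,\dots,s^B$. Policies may now depend on everything seen so far in the block.

Start from the uniform policy $\beta_0$. In episode $b$, let $\hat\pi_{k,i}$ draw each action from its conditional law under $\beta_k$, given the history of the block and the event $s^b=\dots=s^B=i$. It acts uniformly when this law is undefined. Set $\beta_{k+1}=\frac1S\sum_i\hat\pi_{k,i}$. We measure the success rate of the model when its context holds its own earlier successes:
$$u_k(s)=\frac1B\sum_{b=1}^B\mathbb P^{\hat\pi_{k,s}}\big[s^b=s\ \big|\ s^1=\dots=s^{b-1}=s\big].$$

**Theorem 3.4** (Contexts of $B$ episodes). *For every environment and every reachable $s$,*
$$\max_{k<K}u_k(s)\ \ge\ S^{-1/B}A^{-H/(K+1)}\max_\pi d^\pi(s).$$
*Conversely, for $S\ge3$ there are a tabular MDP and a reachable $s$ such that, for all $k$,*
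$$u_k(s)\ \le\ \big((S-2)^{-1/B}+BS^2A^{-H}\big)\max_\pi d^\pi(s).$$

Thus, for long horizons, $\Theta(\log S)$ episodes of context are necessary and sufficient for this loop to lose only a constant factor.

### 3.4 Extensions: Raw Goals and Finite Samples

**Raw observations as goals.** Goals are often specified as observations, each of which has negligible probability of being requested. A bound in terms of the number of goals is then of no use.

For the next result, drop the decoder and the block structure, and suppose we are given a goal distribution $\rho$ on $\mathcal X$. Let $\hat\pi_{k,x}$ maximize $\mathbb E^{\beta_k}[\log\pi(\tau)\mid x_{H+1}=x]$ over $\mathcal K$, choosing arbitrarily if $x$ has probability zero. Set $\beta_0=\pi_0$ and $\beta_{k+1}=\sum_x\rho(x)\hat\pi_{k,x}$. Write $d^\pi(x)=\mathbb P^\pi[x_{H+1}=x]$.

**Theorem 3.5** (Raw goals). *Let $\mathcal K$ be convex, and suppose $\mathbb P[x_{H+1}=x\mid\sigma]\le\Lambda\rho(x)$ for all $\sigma$ and $x$. Let $\bar\beta$ be the average of $\beta_0,\dots,\beta_K$. Then for all $\pi\in\mathcal K$ and $M>0$,*
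$$\mathbb P^\pi\big[d^\pi(x_{H+1})>M\,d^{\bar\beta}(x_{H+1})\big]\ \le\ \frac{\Lambda\,C(\pi)^{1/(K+1)}}M.$$

The hypothesis is a pushforward coverage condition (Xie and Jiang, 2021). The conclusion is a tail form of the $L_1$-coverage that Amortila et al. (2024) obtain by planning with designed rewards. If the outcome laws span a space of dimension $d$, as in a rank-$d$ MDP, then the average of a barycentric spanner (Awerbuch and Kleinberg, 2008) is a goal distribution with $\Lambda\le d$.

**Finite samples.** Return to the setting of Section 2 and make two changes to Algorithm 1:

- In (1), average over $n$ fresh episodes from $\beta_k$, and maximize over $\Phi\times\mathcal N^S$ for a finite set $\mathcal N\subseteq\mathcal K$.
- In step 3, set $\beta_{k+1}=(\pi_0+\gamma_{k+1})/2$.

For $d^\beta(s)>0$, let $\pi_{\beta,s}$ maximize $\mathbb E^\beta[\log\pi(\tau)\mid s]$ over $\mathcal K$. We say that $\mathcal N$ has *approximation error $\eta$* if
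$$\min_{\pi'\in\mathcal N}\mathbb E_\mu\log(\pi_{\beta,s}/\pi')\le\eta$$
for every $\beta$ the algorithm can produce, every such $s$, and every distribution $\mu$ on the support of $\mathbb P^\beta[\,\cdot\mid s]$. The usual realizable case is $\mathcal K=\Pi_{\mathrm{NM}}$ with the Bayes predictors in $\mathcal N$, which gives $\eta=0$.

**Theorem 3.6** (Finite samples). *Let $\mathcal K$ be convex, $\varepsilon,\delta\in(0,1)$, $C\ge2$, and $K=\lceil\log_2C\rceil$. Suppose*
$$\eta\le\frac{\varepsilon}{32CK}\qquad\text{and}\qquad n\ge\frac{64CK}{\varepsilon}\log\frac{K|\Phi||\mathcal N|^S}{\delta}.$$
*Then with probability at least $1-\delta$, the set $\{\beta_0,\dots,\beta_K\}$ is a $(\frac1{32S},\varepsilon)$-policy cover relative to $\{\pi\in\mathcal K:C(\pi)\le C\}$.*

Sparse mixtures satisfy the approximation condition in every environment.

**Corollary 3.1.** *Let $\Pi\ni\pi_0$ be any finite class with $C(\pi)\le C$ for all $\pi\in\Pi$, where $C\ge 2$. With $\mathcal N$ a suitable set of mixtures of $\Pi$, the algorithm finds a $(\frac1{64S},\varepsilon)$-policy cover relative to $\Pi$ with probability at least $1-\delta$. It uses*
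$$\tilde O\big(C^3S\log|\Pi|/\varepsilon^2+C\log(|\Phi|/\delta)/\varepsilon\big)$$
*episodes.*

## 4 Overview of Analysis

Since success probabilities are not monotone, we track a different quantity: the log-weight that $\beta_k$ gives to the successful trajectories of a comparator. It rises in every round in which the outcome is poorly covered, and it cannot rise far in total.

This potential is modeled on the classical analysis of alternating minimization (Csiszár and Tusnády, 1984). Indeed, for a single state and a single step, PlayIK is the portfolio algorithm of Cover (1984). Throughout Sections 4.1–4.3, $\mathcal K$ is convex. Sections 4.1 and 4.2 use no block structure.

### 4.1 Key Analysis Tool: Hindsight Fits

Let $E$ be a set of trajectories with $\mathbb P^\beta[E]>0$. A *hindsight fit* of $(\beta,E)$ is a maximizer $\hat\pi$ of $\mathbb E^\beta[\log\pi(\tau)\mid E]$ over $\mathcal K$. One exists by compactness. The maximum is finite because $\pi_0\in\mathcal K$, so $\hat\pi>0$ on the support of $\mathbb P^\beta[\,\cdot\mid E]$.

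The first lemma is the optimality condition for log-optimal portfolios (Bell and Cover, 1988) and convex density classes (Li, 1999).

**Lemma 4.1.** *If $\hat\pi$ is a hindsight fit of $(\beta,E)$, then $\mathbb E^\beta[\pi/\hat\pi\mid E]\le1$ for all $\pi\in\mathcal K$.*

**Proof.** The function $\lambda\mapsto\mathbb E^\beta[\log((1-\lambda)\hat\pi+\lambda\pi)\mid E]$ on $[0,1]$ is maximized at $0$. Its right derivative there is $\mathbb E^\beta[\pi/\hat\pi\mid E]-1$. ∎

Written as a sum, this says $\sum_{\tau\in E}e(\tau)\beta(\tau)\pi(\tau)/\hat\pi(\tau)\le\mathbb P^\beta[E]$. The left side is symmetric in $\beta$ and $\pi$, so we may read it as an expectation under the comparator. The dynamics appear only through the common factor $e$, which is why their randomness costs nothing.

**Lemma 4.2.** *Let $\pi\in\mathcal K$ and $G\subseteq E$ with $\mathbb P^\pi[G]>0$. Put $\nu=\mathbb P^\pi[\,\cdot\mid G]$.*

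*(i) Suppose $\beta>0$ on $\operatorname{supp}\nu$. Then $\mathbb P^\beta[E]>0$, and every hindsight fit $\hat\pi$ of $(\beta,E)$ is positive on $\operatorname{supp}\nu$ and satisfies*
$$\mathbb E_\nu\frac\beta{\hat\pi}\le\frac{\mathbb P^\beta[E]}{\mathbb P^\pi[G]},\qquad\mathbb E_\nu\log\frac{\hat\pi}\beta\ge\log\frac{\mathbb P^\pi[G]}{\mathbb P^\beta[E]}.$$

*(ii) Every policy $\beta$ satisfies $\mathbb E_\nu\log(\beta/\pi_0)\le\log C(\pi)+\log(\mathbb P^\beta[E]/\mathbb P^\pi[G])$.*

*(iii) If $\beta\in\mathcal K$ and $\hat\pi$ is a hindsight fit of $(\beta,E)$, then $\mathbb P^{\hat\pi}[E]\ge\mathbb P^\beta[E]$.*

**Proof.** (i) The support of $\nu$ lies in that of $\mathbb P^\beta[\,\cdot\mid E]$, which gives both positivity claims. By Lemma 4.1,
$$\mathbb P^\pi[G]\;\mathbb E_\nu\frac\beta{\hat\pi}=\sum_{\tau\in\operatorname{supp}\nu}\frac{e(\tau)\pi(\tau)\beta(\tau)}{\hat\pi(\tau)}\le\mathbb P^\beta[E].$$
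Jensen's inequality gives the logarithmic form.

(ii) We have $\mathbb E_\nu[\beta/\pi]\le\mathbb P^\beta[E]/\mathbb P^\pi[G]$. Apply Jensen's inequality and use $\pi/\pi_0\le C(\pi)$.

(iii) Optimality gives $\mathbb E^\beta[\log(\hat\pi/\beta)\mid E]\ge0$. Hence $1\le\mathbb E^\beta[\hat\pi/\beta\mid E]\le\mathbb P^{\hat\pi}[E]/\mathbb P^\beta[E]$. ∎

Part (iii) is the known improvement property mentioned in Section 3.1. Parts (i) and (ii) combine as follows.

**Proposition 4.1.** *Let $\pi,G,E$ be as in Lemma 4.2. Let $\beta_0=\pi_0,\beta_1,\dots,\beta_K$ be policies and $\omega_0,\dots,\omega_{K-1}>0$. Suppose that, for each $k<K$ with $\mathbb P^{\beta_k}[E]>0$, some hindsight fit $\hat\pi_k$ of $(\beta_k,E)$ satisfies $\beta_{k+1}\ge\omega_k\hat\pi_k$ on $G$. Then*
$$\prod_{k=0}^K\frac{\mathbb P^{\beta_k}[E]}{\mathbb P^\pi[G]}\ \ge\ \frac{\omega_0\cdots\omega_{K-1}}{C(\pi)}.$$

**Proof.** By induction and Lemma 4.2(i), every $\beta_k$ is positive on $\operatorname{supp}\nu$, and
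$$\mathbb E_\nu\log\frac{\beta_{k+1}}{\beta_k}\ge\log\omega_k+\log\frac{\mathbb P^\pi[G]}{\mathbb P^{\beta_k}[E]}.$$
Sum over $k<K$. The left side telescopes to $\mathbb E_\nu\log(\beta_K/\pi_0)$. Bounding this by Lemma 4.2(ii) and rearranging gives the claim. ∎

### 4.2 Warm-Up: Observed Outcomes

When $\Phi=\{\phi_\star\}$, the objective (1) separates over outcomes, and $\hat\pi_{k,s}$ is a hindsight fit for outcome $s$. Theorem 3.1(a) is then a case of the next lemma.

**Lemma 4.3.** *Let $\beta_0=\pi_0$, and let each $\beta_{k+1}$ be an average of $S$ policies in $\mathcal K$. Suppose that one of them, $\hat\pi_k$, is a hindsight fit of $(\beta_k,E)$ whenever $\mathbb P^{\beta_k}[E]>0$. Then for all $\pi\in\mathcal K$ with $\mathbb P^\pi[E]>0$,*
$$\max_{k<K}\mathbb P^{\hat\pi_k}[E]\ge\big(S^{K-1}C(\pi)\big)^{-1/(K+1)}\,\mathbb P^\pi[E].$$

**Proof.** Apply Proposition 4.1 with $G=E$ to the sequence $\beta_0,\dots,\beta_{K-1},\hat\pi_{K-1}$. Take $\omega_k=1/S$ for $k<K-1$ and $\omega_{K-1}=1$. Each $\beta_k$ lies in $\mathcal K$. So by Lemma 4.2(iii), each of the $K+1$ numerators in the product is at most $\max_{k<K}\mathbb P^{\hat\pi_k}[E]$. ∎

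The other $S-1$ policies in each average may be arbitrary.

### 4.3 From Observed to Latent Outcomes

Lemma 4.3 does not need to know which of the $S$ policies is the hindsight fit. So it suffices to show that one of them is.

**Lemma 4.4.** *Let $(\hat\phi,\hat\pi_1,\dots,\hat\pi_S)$ maximize (1) for a policy $\beta$. If $d^\beta(s)>0$, then some $\hat\pi_i$ is a hindsight fit of $(\beta,\{\phi_\star(x_{H+1})=s\})$.*

**Proof.** Let $J_s(\pi)=\mathbb E^\beta[\log\pi(\tau)\mid s]$. Given $s$, the outcome is independent of $\sigma$. With the convention $0\cdot(-\infty)=0$, the objective therefore equals
$$\sum_{s:\,d^\beta(s)>0}d^\beta(s)\sum_{i=1}^Sq(\phi^{-1}(i)\mid s)\,J_s(\pi_i).$$
This is at most $\sum_sd^\beta(s)\max_{\mathcal K}J_s$, and that finite value is attained with $\phi=\phi_\star$. Hence $\hat\pi_i$ maximizes $J_s$ for every $i$ with $q(\hat\phi^{-1}(i)\mid s)>0$. At least one such $i$ exists. ∎

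**Proof of Theorem 3.1(a).** The claim is trivial if $d^\pi(s)=0$. Otherwise, combine Lemmas 4.3 and 4.4. ∎

### 4.4 Why Windows Fail

In the MDP behind Theorem 3.3, two routes merge into a corridor that ends in a combination lock. From the first route, opening the lock is by far the best way to reach the target outcome. From the second route, the target is better reached by avoiding the corridor.

Most traffic in the corridor comes from the second route, and much of it pursues a rival outcome that requires leaving the lock shut. A model that remembers its route learns to open the lock after the first one. A window model cannot tell the routes apart, so the rival traffic keeps the lock shut for both. The first route then never becomes attractive. Appendix B.2 makes this precise with linear invariants that hold in every round.

## 5 Discussion

In MusIK, memory serves to match decoder labels across layers, and it disappears in the tabular version of the algorithm. For an agent that samples from its model, memory is needed even in tabular MDPs, and it makes label matching unnecessary.

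The main open question is statistical. We do not know whether requesting goals at intermediate layers, together with added action noise, gives sample complexity polynomial in $H$ from a uniform start in every Block MDP. It would also be interesting to find the exact exponent in Theorem 3.3, and to decide whether the factor $L_k$ in Theorem 3.1(b) is needed.

## A Proofs for Exact Fits

### A.1 Proof of Theorem 3.1(b) (Replay)

Assume $p=d^\pi(s)>0$. Let $G=E=\{\phi_\star(x_{H+1})=s\}$ and $\nu=\mathbb P^\pi[\,\cdot\mid E]$. Put $U_j=(j+1)\beta_j$ and $P_j=(j+1)d^{\beta_j}(s)$. Each $\beta_j$ has full support, and $P_j$ is nondecreasing in $j$.

By Lemma 4.4, one of the policies fitted in round $j$ is a hindsight fit $\hat\pi_j$ of $(\beta_j,E)$. Thus $U_{j+1}\ge U_j+\hat\pi_j/S$. For $j<k$, Lemma 4.2(i) gives $\mathbb E_\nu[U_j/\hat\pi_j]\le P_j/p\le P_k/p$. The function $y\mapsto\log(1+1/(Sy))$ is convex and decreasing, so
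$$\mathbb E_\nu\log\frac{U_{j+1}}{U_j}\ge\log\Big(1+\frac p{SP_k}\Big).$$
Summing over $j<k$ and applying Lemma 4.2(ii) gives
$$k\log\Big(1+\frac p{SP_k}\Big)\le\mathbb E_\nu\log\frac{U_k}{\pi_0}\le L_k+\log\frac{d^{\beta_k}(s)}p.$$

Suppose $d^{\beta_k}(s)\le p$. Since $L_k\le k$, we get $p/(SP_k)\le e^{L_k/k}-1\le2L_k/k$. Therefore
$$d^{\beta_k}(s)\ge\frac{kp}{2(k+1)SL_k}\ge\frac p{4SL_k}.$$
If $d^{\beta_k}(s)>p$, the same conclusion holds because $L_k\ge\log2$. Lemma 4.2(iii) transfers it to $\hat\pi_k$. ∎

### A.2 Proof of Theorem 3.4 (First Claim)

We use the tensor power trick. View a block as one episode with $BH$ actions, let $\mathcal K$ contain all block policies, and put $E=\{s^1=\dots=s^B=s\}$.

Along a trajectory in $E$, the history in episode $b$ already records that $s^1=\dots=s^{b-1}=s$. So on such trajectories, $\hat\pi_{k,s}$ uses the conditional law of each action given the history and $E$. By Gibbs' inequality at each history, it is a hindsight fit of $(\beta_k,E)$.

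Let $p=\max_\pi d^\pi(s)$. Repeating an optimal policy $B$ times gives $E$ probability $p^B$, with density ratio at most $A^{BH}$. By Lemma 4.3, some $k<K$ satisfies
$$\mathbb P^{\hat\pi_{k,s}}[E]\ge S^{-1}A^{-BH/(K+1)}p^B.$$
The left side is the product of the $B$ conditional probabilities whose average is $u_k(s)$. The AM–GM inequality finishes the proof. ∎

### A.3 Proof of Theorem 3.5 (Raw Goals)

Let $\mathcal Y=\{x:d^\pi(x)>Md^{\bar\beta}(x)\}$, and assume $p=\mathbb P^\pi[x_{H+1}\in\mathcal Y]>0$. Let $\nu$ be the law of $\tau=(\sigma,x)$ under $\pi$, conditioned on $x\in\mathcal Y$. Put $g(\sigma)=\mathbb P[x_{H+1}\in\mathcal Y\mid\sigma]$. Then
$$\nu(x\mid\sigma)\le\frac{\Lambda\rho(x)}{g(\sigma)}\qquad\text{and}\qquad\mathbb E_\nu\frac1{g(\sigma)}\le\frac1p.$$
The first inequality gives
$$\beta_{k+1}(\sigma)\ge\frac{g(\sigma)}\Lambda\sum_x\nu(x\mid\sigma)\,\hat\pi_{k,x}(\sigma).$$
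By induction and Lemma 4.2(i), both $\beta_k(\sigma)$ and $\hat\pi_{k,x}(\sigma)$ are positive for $(\sigma,x)\in\operatorname{supp}\nu$. Taking logarithms and applying Jensen's inequality to each factor yields
$$\mathbb E_\nu\log\beta_{k+1}(\sigma)\ge\log\frac p\Lambda+\mathbb E_\nu\log\hat\pi_{k,x}(\sigma).\tag{2}$$

Let $r_k=\mathbb E_\nu\log(d^\pi(x)/d^{\beta_k}(x))$. For $x\in\mathcal Y$, we have $\nu(\cdot\mid x)=\mathbb P^\pi[\,\cdot\mid x_{H+1}=x]$. Apply Lemma 4.2 with $G=E=\{x_{H+1}=x\}$ and average over $x$ to get
$$\mathbb E_\nu\log\frac{\hat\pi_{k,x}}{\beta_k}\ge r_k,\qquad\mathbb E_\nu\log\frac{\beta_K}{\pi_0}\le\log C(\pi)-r_K.$$
Combining these with (2) and telescoping gives
$$\sum_{k=0}^Kr_k\le K\log\frac\Lambda p+\log C(\pi).$$
By concavity of the logarithm, the left side is at least $(K+1)\,\mathbb E_\nu\log(d^\pi(x)/d^{\bar\beta}(x))\ge(K+1)\log M$. Since $\Lambda/p\ge1$, it follows that $M\le(\Lambda/p)\,C(\pi)^{1/(K+1)}$. ∎

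## B Proofs for Lower Bounds

### B.1 Proof of Theorem 3.2 and the Second Claim of Theorem 3.4

**Construction.** Fix $B\ge1$ and $c\ge1$, and put $\theta=1/(3B(c+S))$. There is one initial state, and later states record whether all actions so far equal $1$. Call an episode *narrow* if all $H$ actions equal $1$, and *broad* otherwise.

- A broad episode gives each of the outcomes $1,\dots,S-1$ with probability $\theta$.
- A narrow episode gives outcome $1$ with probability $c\theta$, and never gives $2,\dots,S-1$.

The remaining probability, which is at least $1-1/(3B)$, goes to outcome $S$. Thus $\max_\pi d^\pi(1)=c\theta$.

**One round.** Suppose $\beta_k$ is open-loop, that is, it draws the action sequences $\mathbf a=(a^1,\dots,a^B)$ of a block in advance from some law $W$. Let $w_k$ be the probability that some episode is narrow, and suppose $w_k<1$. Both conditions hold for $k=0$, with $w_0\le BA^{-H}$.

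Given the actions, the outcomes are independent. In Bayes' rule for the next action, the likelihoods of completed episodes cancel. Hence $\hat\pi_{k,i}$ is open-loop with law
$$W_i(\mathbf a)\propto W(\mathbf a)\prod_{b=1}^B\mathbb P[i\mid a^b],$$
and it never reaches a history where its conditional law is undefined. For $B=1$, every maximizer of (1) has this law, by Gibbs' inequality.

The probability under $W_i$ that some episode is narrow is:

- at most $c^Bw_k$ for $i=1$;
- zero for $2\le i\le S-1$;
- at most $(1-\frac1{3B})^{-B}w_k\le\frac32w_k$ for $i=S$.

So $\beta_{k+1}$ is open-loop, $w_{k+1}<1$ because $S\ge3$, and
$$w_{k+1}\le\frac{c^B+3/2}S\,w_k.\tag{3}$$

**Proof of Theorem 3.2.** Take $B=1$, $\alpha=(S^{K-1}A^H)^{-1/(K+1)}$, and $c=1/(2\alpha)$. Since $A^H\ge S^2$, we have $c\ge S/2\ge3/2$. By (3), $w_k\le(2c/S)^{K-1}A^{-H}$ for all $k<K$. So every policy in $\Psi$ is narrow with probability at most
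$$c\,(2c/S)^{K-1}A^{-H}=\frac1{4c}.$$
It therefore reaches outcome $1$ with probability at most $\theta+\theta/4=\frac52\alpha\cdot c\theta$. ∎

**Proof of the second claim of Theorem 3.4.** Take $c=(S-2)^{1/B}$. By (3), $w_k\le BA^{-H}$ for all $k$. Under $\hat\pi_{k,1}$, some episode is narrow with probability at most $SBA^{-H}$. Conditioning on $s^1=\dots=s^{b-1}=1$ multiplies this by at most $c^{b-1}\le S$. Each term of $u_k(1)$ is thus at most $\theta+c\theta\,BS^2A^{-H}$. Dividing by $c\theta$ gives the claim. ∎

### B.2 Proof of Theorem 3.3 (Windows)

Put
$$\ell=\lfloor(H-m+1)/2\rfloor,\qquad\lambda=A^{-\ell/2}\le A^{-(H-m)/4},\qquad\kappa=1/20.$$
If $\lambda>1/4$, the claimed inequality holds in every MDP. So assume $\lambda\le1/4$.

**Construction.** A *lock* is a chain of $\ell$ states. Action $1$ advances along it, and every other action leads to a sink for that lock. Sinks persist until the last step. The initial state is $u$ with probability $1-\lambda$ and $v$ with probability $\lambda$.

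- The first lock starts at $u$ and occupies steps $1,\dots,\ell$. Opening it leads to the *corridor* at layer $\ell+1$.
- At $v$, a fixed set of $\lceil A/2\rceil$ actions *join*: they lead along a waiting track into the corridor at layer $\ell+1$. The other actions *stay*, which leads to a separate sink.
- The corridor is a single track that leads, whatever the actions, to the second lock. This lock occupies steps $H-\ell+1,\dots,H$.

The waiting track may have length zero, and the corridor may consist only of the first state of the second lock. There are at most four states per layer, and all transitions before the outcome are deterministic. The outcome has the following law.

| Course of the episode | Outcome 1 | Outcome 2 |
|---|---|---|
| stays at $v$ | $\kappa$ | $0$ |
| fails the first lock | $\kappa\lambda$ | $\kappa$ |
| fails the second lock | $\kappa^2\lambda$ | $\kappa^2$ |
| opens the second lock | $\kappa^2$ | $0$ |

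Outcome $3$ takes the remaining probability, which is at least $9/10$. The target is outcome $1$. Staying at $v$ and opening both locks from $u$ shows that $\max_\pi d^\pi(1)\ge\kappa^2=1/400$.

**The invariant.** Call a state *passive* if it is neither $v$ nor a lock state. Call a policy *simple* if it is Markovian and uniform at passive states. For a mixture $\beta$ of simple policies, define
$$X=\mathbb P^\beta[\text{open first lock}\mid u],\qquad Y=\mathbb P^\beta[\text{join}\mid v],$$
$$D=\mathbb P^\beta[\text{reach corridor}]=(1-\lambda)X+\lambda Y,\qquad F=\mathbb P^\beta[\text{open second lock}].$$
We show that every $\beta_k$ is a mixture of simple policies satisfying
$$X\le\lambda^2,\qquad\tfrac13\le Y\le\tfrac34,\qquad F\le\lambda^2D.\tag{4}$$

The uniform policy satisfies (4), since $A^{-\ell}=\lambda^2$ and $\lceil A/2\rceil/A\in[\frac12,\frac23]$. The conditions are linear in $\beta$, so they are preserved by averaging. For both variants, it is thus enough to show that they pass from $\beta=\beta_k$ to $\gamma_{k+1}$. Note that (4) implies
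$$D\le\lambda^2+\tfrac34\lambda\le\lambda,\qquad F\le\lambda^3.$$

**The fitted policies.** The objective (1) separates over windows and outcomes. So $\hat\pi_{k,i}$ plays $\mathbb P^\beta[a_t\mid\text{window},i]$ at every window that has positive probability given outcome $i$.

It never meets any other window. Indeed, both initial states have positive probability given each outcome. For $u$ this follows from $X<1$. For $v$, the probability of starting there and failing the second lock is at least $\lambda Y-F>0$. Each later window is determined by the previous window and action, so positivity propagates.

Under $\beta$, actions at passive states are independent uniform draws that affect nothing else. The fit is therefore uniform at passive states, and it ignores such actions in its window. At $v$ and in the first lock, the current state determines the window. In the second lock, the window starts at layer $H-\ell-m+2\ge\ell+1$ or later, after the routes have merged. There the current state determines the window up to passive actions.

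Hence $\hat\pi_{k,i}$ is equivalent to a simple policy. Multiplying conditional probabilities along each lock shows that it opens the first lock from $u$, joins from $v$, and opens the second lock from the corridor with respective probabilities
$$X_i=\mathbb P^\beta[\text{open first}\mid u,i],\qquad Y_i=\mathbb P^\beta[\text{join}\mid v,i],\qquad Z_i=\mathbb P^\beta[\text{open second}\mid\text{corridor},i].$$
It reaches the corridor with probability $D_i=(1-\lambda)X_i+\lambda Y_i$, and opens the second lock with probability $D_iZ_i$. We bound these quantities for each outcome.

*Outcome 3.* Its likelihood always lies in $[9/10,1]$. So $X_3\le\frac{10}9\lambda^2$, $Z_3\le\frac{10}9\lambda^2$, and $D_3\le2\lambda$.

*Outcome 2.* It cannot follow staying at $v$ or opening the second lock. So $Y_2=1$, $Z_2=0$, and $D_2\ge\lambda$. Also,
$$X_2\le\frac{X\kappa^2}{(1-X)\kappa}\le2\kappa\lambda^2.$$

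*Outcome 1.* We have
$$Z_1=\frac F{F+\lambda(D-F)}\le\frac F{\lambda D}\le\lambda,\qquad Y_1\le\frac{\kappa^2(F+\lambda D)}{\lambda(1-Y)\kappa}\le8\kappa\lambda.$$
Since $(1-\lambda)(1-X)\ge45/64$, we also have
$$X_1\le\frac{\kappa^2(F+\lambda X)}{(1-\lambda)(1-X)\kappa\lambda}\le3\kappa\lambda^2.$$
Hence $D_1\le X_1+\lambda Y_1\le11\kappa\lambda^2$.

**Closing the induction.** Write $X',Y',D',F'$ for the quantities of $\gamma_{k+1}$. Then
$$X'\le\tfrac13\big(3\kappa+2\kappa+\tfrac{10}9\big)\lambda^2\le\lambda^2,\qquad\tfrac13\le Y'\le\tfrac13(8\kappa\lambda+2)\le\tfrac34,$$
and
$$3(F'-\lambda^2D')=\sum_{i=1}^3D_i(Z_i-\lambda^2)\le11\kappa\lambda^3-\lambda^3+\tfrac29\lambda^3<0.$$
This proves (4) for all $k$.

**Conclusion.** Split episodes according to whether they start at $v$, fail the first lock, or open it. Since $X_i\le\frac{10}9\lambda^2$ for each $i$,
$$d^{\hat\pi_{k,i}}(1)\le\lambda\kappa+\kappa\lambda+X_i\kappa^2\le3\kappa\lambda=60\lambda\kappa^2\le60A^{-(H-m)/4}\max_\pi d^\pi(1).\qquad∎$$

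## C Proofs for Finite Samples

### C.1 Proof of Theorem 3.6

**One round.** We adapt the standard likelihood argument for convex classes (Li, 1999; van de Geer, 2000). Condition on the rounds before $k$, and write $\beta=\beta_k\ge\pi_0/2$. For $f=(\phi,\pi_1,\dots,\pi_S)\in\Phi\times\mathcal N^S$ and trajectories with $e(\tau)>0$, define
$$R_f(\tau)=\frac{\pi_{\phi(x_{H+1})}(\tau)}{\pi_{\beta,\phi_\star(x_{H+1})}(\tau)},\qquad\mathcal B_f=\{\tau:R_f(\tau)<1/4\}.$$
By the block structure and Lemma 4.1,
$$\mathbb E^\beta[R_f\mid s]=\sum_iq(\phi^{-1}(i)\mid s)\,\mathbb E^\beta[\pi_i/\pi_{\beta,s}\mid s]\le1.$$
The identity $2\sqrt R=1+R-(1-\sqrt R)^2$ then gives $\mathbb E^\beta\sqrt{R_f}\le1-\mathbb P^\beta[\mathcal B_f]/8$.

Put $\Gamma=\log(K|\Phi||\mathcal N|^S/\delta)$. Apply Markov's inequality to $\prod_{j\le n}\sqrt{R_f(\tau_j)}$ and take a union bound. With probability at least $1-\delta/K$, every $f$ satisfies
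$$\frac12\sum_{j=1}^n\log R_f(\tau_j)\le\Gamma-\frac n8\,\mathbb P^\beta[\mathcal B_f].$$

Next, apply the approximation condition, for each $s$, to the empirical distribution of the samples with latent outcome $s$. Together with $\phi=\phi_\star$, this gives a candidate with $\sum_j\log R_f(\tau_j)\ge-n\eta$. The empirical maximizer does at least as well. Its set $\mathcal B_k$ therefore satisfies
$$\mathbb P^{\beta_k}[\mathcal B_k]\le\frac{8\Gamma}n+4\eta\le\frac\varepsilon{4CK}.\tag{5}$$

**All rounds.** With probability at least $1-\delta$, inequality (5) holds for every $k<K$. The rest of the argument is deterministic.

Fix $s$ and $\pi\in\mathcal K$ with $C(\pi)\le C$ and $d^\pi(s)\ge\varepsilon$. Since $\pi\le2C\beta_k$, we have $\mathbb P^\pi[\mathcal B_k]\le\varepsilon/(2K)$. Define
$$E=\{\phi_\star(x_{H+1})=s\},\qquad G=\{\tau\in E:e(\tau)>0\}\setminus\bigcup_{k<K}\mathcal B_k.$$
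Then $\mathbb P^\pi[G]\ge d^\pi(s)/2$. For $\tau\in G$,
$$\beta_{k+1}(\tau)\ge\frac{\hat\pi_{k,\hat\phi_k(x_{H+1})}(\tau)}{2S}\ge\frac{\pi_{\beta_k,s}(\tau)}{8S}.$$
Proposition 4.1 with $\omega_k=1/(8S)$ now gives
$$\max_{k\le K}d^{\beta_k}(s)\ge\frac{C^{-1/(K+1)}}{8S}\,\mathbb P^\pi[G]\ge\frac{d^\pi(s)}{32S}.\qquad∎$$

### C.2 Proof of Corollary 3.1

Let $\mathcal K=\{(\pi_0+\pi)/2:\pi\in\mathrm{conv}(\Pi)\}$. This class is convex and contains $\pi_0$. Let $\mathcal N$ consist of the members for which $\pi$ is an average of $r$ elements of $\Pi$, so that $|\mathcal N|\le|\Pi|^r$.

We bound the approximation error by Maurey's sampling argument. Given $\bar\pi\in\mathcal K$, draw $r$ independent elements from its mixing distribution to form $\pi'\in\mathcal N$. At every trajectory,
$$\mathbb E\pi'=\bar\pi,\qquad\pi'\ge\pi_0/2,\qquad\operatorname{Var}\pi'\le\frac{C\pi_0\bar\pi}{2r}.$$
Hence
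$$\mathbb E\log\frac{\bar\pi}{\pi'}\le\mathbb E\frac{\bar\pi}{\pi'}-1=\mathbb E\frac{(\bar\pi-\pi')^2}{\bar\pi\pi'}\le\frac Cr.$$
Averaging over any distribution $\mu$ on trajectories shows that $\mathcal N$ has approximation error $C/r$.

Apply Theorem 3.6 with accuracy $\varepsilon/2$ and $r=\lceil64C^2K/\varepsilon\rceil$. For each $\pi\in\Pi$, the comparator $(\pi_0+\pi)/2$ has density ratio at most $C$ and reaches $s$ with probability at least $d^\pi(s)/2$. This gives the factor $1/(64S)$, and the $Kn$ episodes used satisfy the stated bound. ∎
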